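# A Short Proof of Finite-Length Key Rate Bounds for Key Distribution over Noisy Channels with an Active Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakovlev, Korzhik, Morales-Luna and Bakaev gave finite-length conditions under which four protocols produce a secret key despite an active adversary. Two protocols use hashing and two use Trevisan's extractor. We prove their theorem in the binary symmetric channel model, with their block lengths, seed length and key rates. Secrecy of all four protocols follows from one collision estimate, because the extractor can be treated as a hash function with a few repeated output bits.

The codes are found by random choice, and in the hashing protocols the check matrices remain random and public. Two adjustments give the published numbers exactly. The authentication threshold is randomized, and when two blocks are reconciled they are encoded jointly. With separate encoding the disagreement bound doubles, as it does in the original argument. In the more general source model we show that the published deception bound is false, and we prove a weaker one.

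**Keywords.** Authentication, extractors, key distribution, privacy amplification, wire-tap channel.

## 1 Introduction

Two users who hold correlated noisy strings can derive a key whose secrecy needs no computational assumption. When an adversary may alter their public messages, they need three procedures:

- error correction, to make the strings agree;
- authentication, to detect altered messages;
- privacy amplification, to remove the adversary's information.

This setting was developed by Maurer and Wolf [3, 4]. Yakovlev, Korzhik and Morales-Luna [2] analysed two hashing protocols, $\alpha$ and $\beta$, at finite length. With Bakaev [1] they added the protocols $\alpha_{ext}$ and $\beta_{ext}$, which use Trevisan's extractor [6]. The main result of [1], Theorem 12, gives sufficient block lengths for all four.

Its proof refers to [2] for hashing. For extraction it quotes the theorem of Raz, Reingold and Vadhan [7], which rests on a hybrid argument, reconstruction from advice tables and list decoding. It then applies a tail bound for min-entropy and converts statistical distance into Shannon information. The most streamlined analyses of the extractor known to us [8, 9, 10] can replace list decoding by hashing. They keep the hybrid argument and the tables, and the conversion would still be needed.

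Those analyses handle every source of sufficient min-entropy, whereas the theorem concerns one known source. Our contribution uses this difference.

1. We average over the linear code inside the extractor. Output bits read at distinct positions then form a universal hash, and each repeated position costs at most one bit. Counting repeats replaces the hybrid argument, the tables, list decoding, the tail bound and the conversion.
2. The same collision estimate covers $\alpha$ and $\beta$ with a random public check matrix, since the check symbols and the key together form one hash value.
3. We identify the corrections that the statement or its original proof requires (Remarks 1, 2 and 5). For admissible leakage of at most one bit, we also treat the particular code suggested in [1].

The ingredients are classical. The collision estimate is that of Bennett, Brassard, Crépeau and Maurer [5]. Fixing a random matrix to extract from a given source is a known device; see Zhou and Bruck [11]. Hashing the public message and the key together is standard in random binning [12]. Agrawal [13] studies extractors whose error is measured by Shannon entropy. What we add is the reduction in item 1, which does not give an extractor for arbitrary sources. Apart from elementary facts, the only result used without proof is the Gilbert–Varshamov bound.

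Section 2 presents the model and the procedures. Section 3 states the protocols and proves the theorem. Section 4, which that proof does not use, concerns the Reed–Solomon–Hadamard code. Section 5 concludes.

## 2 Notions and procedures used in the protocols

### 2.1 The model and the requirements

Logarithms are binary, $g$ is the binary entropy function, and $\mathrm{Bin}(n,p)$ is a binomial variable. Binomial variables in a sum are independent.

In the *source model*, independent uniform bits reach the users A, B and the adversary E through independent binary symmetric channels with error probabilities $\pi_A,\pi_B,\pi_E\le 1/2$. The received strings are $X,Y,Z$. For one position put
$$p_m=\Pr(x\ne y),\qquad p_w=\min\{\Pr(x\ne z),\Pr(y\ne z)\},$$
and assume $p_m<p_w$. Put also
$$H_2=-\log\bigl(p_w^2+(1-p_w)^2\bigr),\qquad H_\infty=-\log(1-p_w).$$

Let $p_0$ be the least value of $\Pr(y=a\mid x,z)$ over bits $a$ and possible pairs $(x,z)$. The *channel model*, to which [1, §2.2] passes, is the case $\pi_A=0$. **In the channel model $p_0=p_m$.**

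E reads the public channel and may replace or insert messages. Let $U$ be her whole view, including the codes and B's decision to accept or reject. For the $\ell$-bit keys $K_A,K_B$ the requirements are
$$I(K_A;U)\le I^{adm},\qquad P_e\le P_e^{adm},\qquad P_f\le P_f^{adm},\qquad P_d\le P_d^{adm}.$$
Here $P_e$ and $P_f$ are the probabilities of key disagreement and of rejection when E is passive, and $P_d$ is the probability that B accepts a false message. In [1] the requirements may fail on an exceptional event of probability $P_{risk}^{adm}$.

All admissible probabilities lie in $(0,1)$. We take $0<I^{adm}\le\ell$, since a larger value imposes nothing.

### 2.2 Error correcting codes

For a block $X$ of length $n$, A sends the check string $MX$, where $M$ is a binary $r\times n$ matrix. B finds the most probable error vector $e$ with $Me=MX+MY$. Define
$$\varphi(\rho)=(1+\rho)\log\Bigl(p_m^{1/(1+\rho)}+(1-p_m)^{1/(1+\rho)}\Bigr),\qquad
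\mathcal E(n,r)=\max_{0\le\rho\le1}\bigl(\rho r-n\varphi(\rho)\bigr).$$
In the notation of [1], $\mathcal E(n,r)=nE(R_c)$ with $R_c=n/(n+r)$.

**Lemma 1** (Gallager's bound [14]). *For a uniformly random $M$, decoding fails with probability at most $2^{-\mathcal E(n,r)}$. Hence the same holds for some fixed $M$.*

*Proof.* Let $P$ be the distribution of the error vector. At most $L(e)=\sum_{e'}(P(e')/P(e))^{1/(1+\rho)}$ other vectors are at least as probable as $e$. Each has the same check string with probability $2^{-r}$. Since $\min(1,a)\le a^\rho$, the failure probability is at most
$$\sum_eP(e)\bigl(2^{-r}L(e)\bigr)^\rho=2^{-\rho r}\Bigl(\sum_eP(e)^{1/(1+\rho)}\Bigr)^{1+\rho}=2^{n\varphi(\rho)-\rho r}.\qquad\square$$

### 2.3 Authentication from noisy strings

We use Maurer's code [3]. A message of $k_0$ bits is authenticated with a block $X_2$ of length $k_2=2n_0$. The message is independent of $(X_2,Y_2,Z_2)$. Suppose that
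$$k_2\bigl(1-g(2d/k_2)\bigr)\ge 2k_0,\qquad 1\le d\le k_2/4. \tag{1}$$
The Gilbert–Varshamov bound [15] states that there is then a binary linear code of length $n_0$, dimension $k_0$ and minimum distance at least $d$.

A divides $X_2$ into $n_0$ pairs and encodes the message. The $i$-th bit of the codeword tells her which bit of the $i$-th pair to disclose. B encodes the message he receives and counts the disagreements between the authenticator and the corresponding bits of $Y_2$. He adds an independent $\mathrm{Bin}(n_0,p_m)$ variable and accepts if the total is at most $\Delta$. Remark 1 explains this padding.

**Lemma 2.** *This procedure satisfies*
$$P_f=\Pr\bigl(\mathrm{Bin}(k_2,p_m)>\Delta\bigr),\qquad
P_d\le\Pr\bigl(\mathrm{Bin}(d,p_w)+\mathrm{Bin}(k_2-d,p_0)\le\Delta\bigr).$$

*Proof.* The first formula is immediate. For the second, condition on the message, the authenticator, $Z_2$, all other blocks and E's random choices. Her forgery is then fixed, and the bits of $Y_2$ are still independent.

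A false message selects at least $d$ undisclosed positions, also if A has sent nothing. At each of these E's bit is wrong with probability at least $p_w$. Every other comparison, and every padding trial, adds one to the total with probability at least $p_0$. So the total stochastically dominates the stated sum. $\square$

### 2.4 Extractors

Let $c>1$. A *weak $(\nu,c)$-design* is a family of $\nu$-element sets $S_1,\dots,S_\ell\subseteq\{1,\dots,u\}$ such that
$$\sum_{j<i}2^{|S_i\cap S_j|}\le c(\ell-1)\qquad\text{for all }i.$$
Let $W$ be a linear encoder whose $2^\nu$ output coordinates are indexed by $\{0,1\}^\nu$. With a seed $\gamma\in\{0,1\}^u$, Trevisan's construction outputs
$$\mathrm{Ext}(x,\gamma)=\bigl(W(x)_{\gamma|S_1},\dots,W(x)_{\gamma|S_\ell}\bigr).$$
Call $i$ a *repeat* if $\gamma|S_i=\gamma|S_j$ for some $j<i$. Let $N(\gamma)$ be the number of repeats.

**Lemma 3.** *A weak $(\nu,c)$-design exists with $u=\lceil\nu/\ln c\rceil\nu$. For every weak $(\nu,c)$-design and a uniform seed, $\mathbb E N(\gamma)\le c\ell^22^{-\nu}$.*

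*Proof.* Existence is proved as in [7]. Take $\nu$ groups of $b=\lceil\nu/\ln c\rceil$ points, and form $S_i$ by choosing one random point in each group. For each earlier set,
$$\mathbb E\,2^{|S_i\cap S_j|}=(1+1/b)^\nu\le c.$$
So suitable sets can be chosen one after another.

Given $\gamma|S_j$, the equality $\gamma|S_i=\gamma|S_j$ prescribes all seed bits in $S_i\setminus S_j$. Its probability is therefore at most $2^{|S_i\cap S_j|-\nu}$. Sum over the pairs $j<i$. $\square$

### 2.5 Privacy amplification

For a random $m$-bit string $T$ and side information $V$, define
$$D(T|V)=m-H(T|V),\qquad \kappa(T|V)=\mathbb E_V\sum_t\Pr(T=t|V)^2.$$
Thus $\kappa$ is the probability that two copies of $T$, independent given $V$, are equal. We have $I(T;V)\le D(T|V)\le m$, and the chain rule for entropy reads
$$D(T,T'|V)=D(T'|V)+D(T|T',V). \tag{2}$$
By convexity, adding side information cannot decrease $D$ or $\kappa$.

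A random function $h$ with $m$-bit values is *$\delta$-universal* if $\Pr(h(x)=h(x'))\le(1+\delta)2^{-m}$ whenever $x\ne x'$. It is *universal* if $\delta=0$. A uniformly random matrix is universal. So is the map $h_\gamma$ that returns the last $\ell\le n$ bits of $\gamma x$, for uniform $\gamma\in GF(2^n)$.

**Lemma 4** (see [5], and [16] for the last bound).

*(a) $D(T|V)\le\bigl(2^m\kappa(T|V)-1\bigr)/\ln2$.*

*(b) If $h$ is $\delta$-universal and independent of $(X,V)$, then $\kappa(h(X)|V,h)\le\kappa(X|V)+(1+\delta)2^{-m}$. Consequently*
$$D(h(X)|V,h)\le\frac{\delta+2^m\kappa(X|V)}{\ln2}.$$

*(c) Let $X,Z$ be corresponding blocks of length $n$, and let $F$ be an $r$-bit function of $X$. Then $\kappa(X|Z)\le2^{-nH_2}$ and $\kappa(X|Z,F)\le2^{r-nH_\infty}$.*

*Proof.* (a) Jensen's inequality gives $H(T|V)\ge-\log\kappa(T|V)$. Now use $\log a\le(a-1)/\ln2$.

(b) Two copies of $X$ are equal with probability $\kappa(X|V)$. If they differ, their images are equal with probability at most $(1+\delta)2^{-m}$.

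(c) The first bound is a product over positions. For the second, bound each sum of squared probabilities by the largest probability:
$$\kappa(X|Z,F)\le\mathbb E_Z\sum_f\max_x\Pr(X=x,F=f\mid Z)\le2^r(1-p_w)^n.\qquad\square$$

## 3 Key distribution protocols

### 3.1 Description of the protocols

A splits $X$ into blocks $X_1,X_2,X_3$ of lengths $k_1\ge\ell$, $k_2$ and $k_3$. The strings $Y$ and $Z$ are split likewise. She computes $C_1=M_1X_1$, of length $r_1$. If $k_3>0$, she also computes $C_2=M_2X_3$, of length $r_2$. She sends the message shown below, authenticated with $X_2$.

| Protocol | Seed $\gamma$ | $k_3$ | Message | $k_0$ | $K_A$ |
|---|---|---|---|---|---|
| $\alpha$ | $k_1$ fresh random bits | $0$ | $(C_1,\gamma)$ | $k_1+r_1$ | $h_\gamma(X_1)$ |
| $\beta$ | $X_3$ | $k_1$ | $(C_1,C_2)$, with $r_2=r_1$ | $2r_1$ | $h_\gamma(X_1)$ |
| $\alpha_{ext}$ | $u$ fresh random bits | $0$ | $(C_1,\gamma)$ | $u+r_1$ | $\mathrm{Ext}(X_1,\gamma)$ |
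| $\beta_{ext}$ | $X_3$ | $u$ | $(C_1,C_2)$ | $r_1+r_2$ | $\mathrm{Ext}(X_1,\gamma)$ |

If B accepts, he corrects his blocks and applies the same function. The extractor parameters are those of [1]:
$$\epsilon=\Bigl(\frac{I^{adm}}{2\ell}\Bigr)^2,\qquad \nu=\Bigl\lceil\log\frac{k_1}{\epsilon}\Bigr\rceil,\qquad u=\Bigl\lceil\frac{\nu}{\ln c}\Bigr\rceil\nu. \tag{3}$$

By *joint encoding* in $\beta$ or $\beta_{ext}$ we mean that one matrix computes all $r_1+r_2$ check symbols from $(X_1,X_3)$. This changes none of the lengths.

### 3.2 Performance of the protocols

**Theorem 1** (Theorem 12 of [1], with the corrections in Remark 1). *Assume (1) and the following conditions.*

- *For all protocols,*
$$\mathcal E(k_1,r_1)\ge-\log P_e^{adm},\qquad \mathcal E(k_3,r_2)\ge-\log P_e^{adm}\ \text{ if }k_3>0, \tag{4}$$
$$\Pr\bigl(\mathrm{Bin}(k_2,p_m)>\Delta\bigr)\le P_f^{adm},\qquad
\Pr\bigl(\mathrm{Bin}(d,p_w)+\mathrm{Bin}(k_2-d,p_0)\le\Delta\bigr)\le P_d^{adm}. \tag{5}$$
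- *For $\alpha$ and $\beta$, $P_{risk}^{adm}\le1/2$ and*
$$k_1H_2\ge\ell+r_1-2\log P_{risk}^{adm}-\log(I^{adm}\ln2)-2. \tag{6}$$
- *For $\alpha_{ext}$ and $\beta_{ext}$, with some $c>1$,*
$$k_1H_\infty\ge c\ell+r_1-\log P_{risk}^{adm}+u+3\log(\ell/\epsilon)+3. \tag{7}$$

*Then, with suitable codes, the protocol has key rate $\ell/(k_1+k_2+k_3)$ and satisfies*
$$I(K_A;U)\le\ell-H(K_A|U)\le I^{adm},\qquad P_f\le P_f^{adm},\qquad P_d\le P_d^{adm},$$
*with no exceptional event. For $\alpha$ and $\alpha_{ext}$ we have $P_e\le P_e^{adm}$. For $\beta$ and $\beta_{ext}$ we have $P_e\le P_e^{adm}$ with joint encoding, and $P_e\le2P_e^{adm}$ with separate encoding.*

*In the extractor protocols all codes are fixed. In $\alpha$ and $\beta$ the check matrices are drawn uniformly and published in advance, and the bounds include the average over this draw.*

*Proof.* Steps 1–4 treat separate encoding.

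**Step 1: agreement and authentication.** Lemma 2 and (5) bound $P_f$ and $P_d$. By Lemma 1 and (4), each reconciled block is decoded wrongly with probability at most $P_e^{adm}$. For the extractor protocols, fix check matrices with this property.

**Step 2: the adversary's view.** Give E the seed and the second and third blocks of all three strings. These data are independent of $(X_1,Z_1)$, and the seed is uniform in every protocol. Given the codes, it therefore suffices to bound $D(K_A|Z_1,C_1,\gamma)$.

**Step 3: hashing.** The map $x\mapsto(h_\gamma(x),M_1x)$ is universal, with $\ell+r_1$ output bits. By (2), Lemma 4 and (6),
$$D(K_A|Z_1,C_1,\gamma,M_1)\le D(K_A,C_1|Z_1,\gamma,M_1)\le\frac{2^{\ell+r_1-k_1H_2}}{\ln2}\le I^{adm}.$$

**Step 4: extraction.** Put $V=(Z_1,C_1)$. We use only that $C_1$ is a function of $X_1$ with at most $r_1+u$ bits. Lemma 4(c) and (7) give
$$2^{c\ell}\kappa(X_1|V)\le\tfrac18(\epsilon/\ell)^3\le(\epsilon/\ell)\ln2. \tag{8}$$

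Choose $W$ at random so that any $m\le\ell$ distinct coordinates of $W(x)$ form a $\delta$-universal function of $x$. A uniformly random matrix does this with $\delta=0$.

Fix $\gamma$ and delete the key bits whose indices are repeats. What remains is a $\delta$-universal hash of $X_1$, so Lemma 4(b) applies to it. By (2), restoring the deleted bits adds at most $N(\gamma)$ to $D$. Averaging over $\gamma$ and using (8), we get
$$D(K_A|V,\gamma,W)\le\mathbb EN(\gamma)+\frac\epsilon\ell+\frac\delta{\ln2}.$$
Condition (7) implies $c\ell\le k_1$, so Lemma 3 gives $\mathbb EN(\gamma)\le c\ell^2\epsilon/k_1\le\ell\epsilon$. Hence
$$D(K_A|V,\gamma,W)\le2\ell\epsilon+\frac\delta{\ln2}=\frac{(I^{adm})^2}{2\ell}+\frac\delta{\ln2}. \tag{9}$$

The left side is an average over $W$. Take $W$ uniform. By Markov's inequality, it violates the required bound with probability at most $I^{adm}/(2\ell)\le1/2$. Since $2^\nu\ge2k_1$, it fails to be injective with probability less than $2^{-k_1}$. So a suitable encoder exists, and we fix it.

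**Step 5: joint encoding.** This step only removes the factor 2 from $P_e$. Of the two reconciled blocks, take the one with the smaller ratio of check symbols to length, and take its optimal $\rho$. The expression $\rho r-n\varphi(\rho)$ is at least $-\log P_e^{adm}>0$ for this block, and hence positive for the other. Thus
$$\mathcal E(k_1+k_3,r_1+r_2)\ge-\log P_e^{adm},$$
and Lemma 1 gives $P_e\le P_e^{adm}$. It remains to check secrecy.

For $\beta_{ext}$ with $r_2\ge u$, no mixing of blocks is needed: let $C_2$ contain $X_3$ itself. If $r_2<u$, fix a joint matrix given by Lemma 1. Given $X_3$, its check string is equivalent to fewer than $r_1+u$ fixed linear checks on $X_1$. Step 4 covers this case.

For $\beta$, let $M$ be the random joint matrix and $C$ its check string. Put $V=(Z_1,Z_3)$, $a=2^{-k_1H_2}$ and $\eta=2^{\ell+r_1}a$. By (6), $\eta\le I^{adm}\ln2\le\ell$. Lemma 4 gives $\kappa(K_A|V)\le\kappa(K_A|Z_1,X_3)\le2^{-\ell}+a$. Distinguishing equal from unequal copies of $(X_1,X_3)$, we obtain
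$$\kappa(K_A,C|V,M)\le a^2+2^{-2r_1}(2^{-\ell}+a).$$
Condition (4) forces $r_1\ge1$, so (2) and Lemma 4(a) give
$$D(K_A|V,C,M)\le\frac{\eta\,(\eta2^{-\ell}+2^{-r_1})}{\ln2}\le I^{adm}.$$
The second blocks are independent of all these variables and add nothing to E's information. $\square$

**Remark 1** (comparison with the published statement). In the channel model, (1) and (4)–(7) are the equations of [1], relaxed to inequalities and with evident misprints corrected. Its range $d\le k_2/4$ and the bound $P_{risk}^{adm}\le1/2$ are implicit there. Three differences are substantive.

1. The binomial sums in [1, Theorem 12] have $k_2$ trials, although the authenticator has only $k_2/2$ bits. Our padding makes those sums valid. Without it, Lemma 2 holds with $n_0$ in place of $k_2$.
2. The argument in [1] gives each of two codes the whole error budget, so it yields only $P_e\le2P_e^{adm}$. We do not prove more for separate encoding.
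3. The deception sum in [1] has $p_m$ where (5) has $p_0$. The two agree in the channel model. Remark 2 shows that $p_m$ cannot be used in the general source model.

The limiting rates in [1, Theorem 14] follow directly.

**Corollary 1.** *In the channel model, fix the admissible values, with $P_{risk}^{adm}\le1/2$, and let $\ell\to\infty$. Whenever the numerator is positive, the conditions of Theorem 1 can be met with*
$$R_\alpha\to\frac{H_2-g(p_m)}{3+2g(p_m)},\qquad
R_\beta\to\frac{H_2-g(p_m)}{2+4g(p_m)},\qquad
R_{\alpha_{ext}},R_{\beta_{ext}}\to\frac{H_\infty-g(p_m)}{1+2g(p_m)}.$$

*Proof.* We have $\varphi(\rho)=\rho g(p_m)+O(\rho^2)$. Taking $\rho=n^{-1/2}$ meets (4) with $r=ng(p_m)+O(\sqrt n)$. Take $c=1+1/\log\ell$, so that $u=O(\log^3\ell)$. Then (6) or (7) holds with $k_1\sim\ell/(H-g(p_m))$, where $H$ is $H_2$ or $H_\infty$ respectively.

By Chebyshev's inequality, (5) holds with $\Delta=k_2p_m+O(\sqrt{k_2})$ and $d=O(\sqrt{k_2})$. So (1) holds with $k_2=2k_0+o(\ell)$. Substitute $k_0$ and $k_3$ from the table. $\square$

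**Remark 2** (the source model). Take $\pi_A=0.02$, $\pi_B=0$ and $\pi_E=0.1$. Then $p_m=0.02$, $p_w=0.1$ and $H_\infty>g(p_m)$. The parameters in Corollary 1 satisfy the published conditions, with $n_0-k_0=o(n_0)$.

E sees $x\ne z$ at about $0.116\,n_0$ disclosed positions. With probability tending to one there are more than $n_0-k_0$ of them, so they contain the support of a nonzero codeword. She adds this word to A's codeword and fills the newly selected positions with her own bits.

Given her view, each changed comparison now fails with probability $0.1$ instead of $0.018/0.116>0.15$. Her forgery is therefore accepted with probability at least $1-P_f-o(1)$, whatever the threshold.

**Remark 3** (an efficient encoder). Step 4 needs only that any $2k_1$ of the linear forms defining $W$ are uniform and independent. Since $\nu\le k_1$, their coefficient vectors may be the values of a random polynomial of degree less than $2k_1$ over $GF(2^{k_1})$. Then $W$ is described by $2k_1^2$ bits and $\mathrm{Ext}$ runs in polynomial time. Limited independence is used similarly in [17].

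**Remark 4** (fixed matrices for hashing). With separate encoding, $M_1$ may also be fixed in $\alpha$ and $\beta$ if the risk allowance $p=P_{risk}^{adm}$ is used and $p\le1/5$. Discard the values $(z,f)$ of $(Z_1,C_1)$ with $\Pr(f|z)<p2^{-r_1}$. Their total probability is at most $p$. Conditionally on the remaining event,
$$\kappa(X_1|Z_1,C_1)\le\frac{2^{r_1-k_1H_2}}{p(1-p)}.$$
Lemma 4(b) and (6) bound the leakage on that event by $4pI^{adm}/(1-p)\le I^{adm}$.

## 4 Protocols with the Reed–Solomon–Hadamard code

In [1] it is suggested that $W$ be the following concatenated code. Put $\mu=\lceil\nu/2\rceil$ and $q=2^\mu$, and fix $n=2^{\nu-\mu}$ points of $GF(q)$. Read the input, $\mu$ bits at a time, as the coefficients of a polynomial $f$, starting with the constant term. The codeword lists all $q$ binary linear functionals of $f(a)$, for each fixed point $a$. If $f$ vanishes at $\omega$ of these points, the fraction of zeros in its codeword is $(1+\omega/n)/2$.

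**Theorem 2.** *Let $I^{adm}\le1$. Theorem 1 holds for $\alpha_{ext}$ and $\beta_{ext}$ with this code in either of two forms:*

*(a) with the parameters (3), after a suitable invertible linear change of the input and a suitable ordering of the coordinates;*

*(b) with the code as described, if $\nu$ is raised to $2\lceil\log(2k_1\ell/I^{adm})\rceil$ and $u$ is computed from this value. The increase in $\nu$ is less than $\log k_1+2$.*

*Proof.* (a) Choose the linear change and the ordering uniformly at random; compare the random puncturing in [18]. The difference of two distinct inputs becomes a uniform nonzero polynomial in the message space.

This polynomial vanishes at $t$ given points with probability at most $q^{-t}$. For $t\mu\le k_1$ this follows by interpolation, and for larger $t$ the event is impossible. Hence, for $z\ge1$,
$$\mathbb Ez^\omega=\sum_t(z-1)^t\,\mathbb E\binom\omega t\le\Bigl(1+\frac{z-1}q\Bigr)^n.$$

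Conditions (3) and (7) imply $k_1\ge16$ and $q\ge2\ell\sqrt{k_1}/I^{adm}$. Thus $\ell/q\le I^{adm}/8$ and $\ell/n\le1/4$. Put $z=e^{\ell/n}$ and use $e^s\le1+1.2s$ on $[0,1/4]$. This gives
$$\mathbb E(1+\omega/n)^\ell\le\mathbb Ez^\omega\le e^{1.2\ell/q}\le1+I^{adm}/4.$$

Given the polynomial, $m\le\ell$ distinct random coordinates are all zero with probability at most $2^{-m}(1+\omega/n)^\ell$. So (9) applies with $\delta=I^{adm}/4$, and its right side is less than $I^{adm}$. Fix a choice that is no worse than the average.

(b) For a prescribed encoder we use the tables of Nisan and Wigderson [19], as in [6–10], with (2) in place of the hybrid argument. A nonzero message polynomial has fewer than $k_1$ roots. So one random coordinate is $\delta$-universal with $\delta=I^{adm}/(2\ell)$.

Let $K_i$ be the $i$-th key bit and let $V$ be as in Step 4. Fix the seed outside $S_i$. Each $K_j$ with $j<i$ can then be read from a table of $2^{|S_i\cap S_j|}$ bits that depends only on $X_1$. Add these tables, at most $c(\ell-1)$ bits in all, to the side information. Lemma 4 and (7) give, as in (8),
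$$D(K_i|K_1,\dots,K_{i-1},V,\gamma)\le\frac\delta{\ln2}+\frac\epsilon\ell.$$
Summing by (2), we get $D(K_A|V,\gamma)\le I^{adm}/(2\ln2)+\epsilon<I^{adm}$. $\square$

**Remark 5.** With the parameters (3), the code as described does not work for all admissible check matrices. In $\alpha_{ext}$ take $\ell=1$, $p_m=0$, $p_w=1/2$ and $c=2$. Let $k_1$ be a large power of 4 and $I^{adm}=k_1^{-1/2}$, so that $n=q=2k_1$.

Let $C_1$ list the values of $f$ at $t=\lfloor k_1/(2\mu)\rfloor$ points. Then (4) and (7) hold. But E knows the key with probability at least $t/q$, while $H(K_A)\ge H(K_A|\gamma)=1-1/q$. Therefore
$$I(K_A;U)\ge\frac{t-1}q\sim\frac1{4\log k_1},$$
which exceeds $I^{adm}$. The secrecy argument of [1] uses only the number of check symbols, so it cannot be valid for this encoder. The gap is that (3) sets a constant hidden in the $O$-notation of [7] equal to one. Theorem 2 gives two ways to close it.

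## 5 Conclusions

For a known source and a randomly chosen code, Trevisan's construction is a universal hash apart from its repeated positions, and the weak design makes repeats rare. One collision estimate therefore proves the secrecy of both the hashing and the extractor protocols.

In the channel model this gives the block lengths and key rates of [1], with the codes and the two adjustments specified in Theorem 1 and Remark 1. In the general source model the same conclusions hold when $p_0$ replaces $p_m$ in the deception condition.
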